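# The Limits of Finite-Valued Extensional Semantics for Higher-Order Logic Programs: A Dichotomy for Game Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rondogiannis and Symeonidou (2017) showed that the well-founded model of a higher-order logic program can fail to be extensional, and argued in favour of infinitely many truth values. We determine when finitely many truth values suffice, for every semantics given by a *game automaton*, that is, by an ω-regular game on the unfolding of a query. We consider programs without individual terms, and queries whose unfolding never stalls. Exactly one of two things happens. Either a single finite set of truth values gives every program an extensional model that determines the winner of the game, or some finite program has no such model over any finite set, whatever the truth tables. Once trivial states are removed, a polynomial-time test on the automaton decides which case holds. The positive half holds for a class of alternating automata that covers weak monadic second-order logic and CTL\*, and hence some non-Borel properties.

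## 1 Introduction

In the extensional approach to higher-order logic programming, initiated by Wadge (1991) and Bezem (1999), a predicate is identified with its input-output behaviour. Negation makes this difficult. Rondogiannis and Symeonidou (2017) exhibited two predicates that are equal as three-valued relations, but which a recursive context separates in the well-founded model of the ground instantiation.

Two responses have been developed. One refines the truth values, and uses infinitely many of them (Charalambidis et al. 2014; Rondogiannis and Symeonidou 2018). The other keeps few truth values, and defines the meaning of a program independently of its ground instantiation (Charalambidis et al. 2018; Bogaerts et al. 2024; Charalambidis et al. 2026). This leaves a general question: *which semantics of ground programs can be made extensional with finitely many truth values?*

The same question arises for models of the λY-calculus. Salvati and Walukiewicz (2015a) determined what finite monotone models with greatest fixed points recognize. They later built finite extensional models for all properties in weak monadic second-order logic (MSO) (Salvati and Walukiewicz 2017). Hofmann and Ledent (2017) gave a finitary category for ω-regular trace properties. Finitary models exist even for full MSO (Salvati and Walukiewicz 2015b; Grellois and Melliès 2015), but these annotate the arguments of functions with priorities. Moreau and Nguyễn (2024) studied recognition by finite extensional models in general.

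We answer the question for all semantics given by game automata (see Facchini et al. 2016). This class contains the game for well-founded negation of Galanaki et al. (2008), and is close in spirit to the branch evaluations of Denecker et al. (2015). Programs have no individual terms, and a model must be correct on *productive* atoms, whose unfolding never stalls. The contributions are the following.

- We identify a pattern, called a *tangle*, in game automata without trivial states. If it is present, one finite program has no correct finite-valued extensional model. No assumption is made about the truth tables, about an order on truth values, or about how fixed points are chosen (Theorem 1).
- We construct finite-valued extensional models, at all types, for *layered* alternating automata. These go strictly beyond weak MSO (Theorem 2).
- We prove that the two results meet: a game automaton without tangles can be turned into a layered one. This gives a decidable dichotomy (Theorem 3).

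Section 2 explains the ideas. Sections 3 and 4 fix the syntax and semantics. Sections 5 and 6 give the negative and positive results, and Section 7 gives the dichotomy and its consequences. The proofs of the theorems are in the appendices.

## 2 An Intuitive Overview

Consider the following variant of the example of Rondogiannis and Symeonidou. Here `step` marks the use of a clause and `nn` is a double negation.

```
s Q ← Q (s Q)
p R ← step R
q R ← nn R
```

The atom `s p` unfolds to an infinite positive recursion, so it is false. The atom `s q` unfolds through infinitely many negations, so it is not false. An extensional model must therefore contain an argument on which `p` and `q` differ.

Let 0 mean "false" and 1 mean "not false". Add a test value ½, meaning "acceptable if a double negation has been passed". Let `step` be the identity, and let `nn` round upwards. Then `p` and `q` differ at ½, and `s` can examine its argument there. So this example alone does not call for infinitely many values.

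The difficulty comes from nesting. While one recursion tests its argument, another may start inside it and mistake the outer test value for its own. Suppose that a recursion can branch, and that it can be interrupted according to the truth of a side condition. We show that a program can then merge any test value with an ordinary value, without changing the outcome of the game. The next recursion needs a new test value, and a finite supply runs out.

There are two ways to avoid the confusion. One player may control a whole recursion, and so know in advance which chain of recursive calls is infinite. Alternatively, the exceptional infinite plays may run along deterministic paths, in which case the infinite chain can be computed beforehand. For game automata, these two methods and their combinations cover every case in which finitely many values suffice.

## 3 The Syntax of Programs

We use the part of the language ℋ of Rondogiannis and Symeonidou (2017) that has no individuals and no variables local to a body. We allow arbitrary connectives.

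**Definition 1.** *Types* are given by π ::= o | π → π. Let Σ be a finite ranked set of *connectives*, where a k-ary connective has type oᵏ → o. *Terms* are built by typed application from variables, predicate constants and connectives. A *ground atom* is a term of type o without variables.

A *definition* has the form p V₁ ⋯ Vₙ ← B. Both sides have type o, the Vᵢ are distinct variables, and B contains no other variables. A *program* is a possibly infinite set of definitions, with exactly one for each of its predicate constants.

Several clauses for one predicate are represented using a connective for disjunction. Finite programs are also known as higher-order recursion schemes.

**Definition 2.** To *unfold* a ground atom p E₁ ⋯ Eₙ is to replace it by the corresponding instance of the body of p. The *tree* of a ground atom is obtained by unfolding until the head is a connective. That connective labels the root, and the trees of its arguments are the subtrees. The atom is *productive* if this process reaches a connective at every node.

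If every body begins with a connective, then every ground atom is productive.

## 4 The Semantics of Programs

**Definition 3.** An *automaton* has a finite set Q of states. For each state q and connective c it has a positive Boolean formula δ(q,c), called a *transition*. The variables of this formula are *moves* (i,q′,n), consisting of an argument position of c, a state and a natural number called the *priority*.

Two players, Believer and Doubter, play on a tree. At a node labelled c, in state q, Believer offers a set of moves satisfying δ(q,c). Doubter selects one of them, say (i,q′,n), and play continues at the i-th child in state q′. A player who cannot choose loses. Believer wins an infinite play iff the largest priority seen infinitely often is even.

The *verdict* of a productive atom is the set of states from which Believer wins on its tree.

The *dual* of an automaton exchanges conjunction with disjunction and adds one to every priority. By determinacy, this complements the verdicts.

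**Definition 4.** In a *game automaton*, each transition is a disjunction or a conjunction of moves with distinct argument positions. Disjunctions are *owned* by Believer and conjunctions by Doubter. The automaton is *reduced* if, from every state, each player wins on some tree.

A state that violates the last condition carries no information. It can be removed by replacing the moves into it with Boolean constants and simplifying.

**Example 1.** Take the connectives `and`, `or`, `not`, `true`, `false`, and the states + and −.

- In state +, Believer owns `or` and Doubter owns `and`. Their moves keep the state and have priority 1. Believer wins at `true` and loses at `false`.
- In state −, the roles are exchanged, and these moves have priority 0.
- The connective `not` changes the state, with priority 2.

By the game characterization of Galanaki et al. (2008), Believer wins from + iff the atom is not false in the well-founded model, and from − iff it is not true. Replacing priority 1 by 0 gives the Kripke–Kleene semantics.

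**Definition 5.** An *extensional model* of a program consists of sets D_π, where D_{π→π′} is a set of functions from D_π to D_{π′}, together with an element of the appropriate set for each connective and predicate constant. The two sides of every definition must be equal for all values of the variables.

The model is *finite-valued* if the set V = D_o of truth values is finite. It *computes* an automaton if productive ground atoms with the same truth value have the same verdict.

This definition is deliberately liberal. The truth tables are arbitrary, and the domains may contain elements that no term denotes.

## 5 Non-Extensionality of Tangled Semantics

View a game automaton as a directed multigraph whose edges are the moves of its transitions. We use the following terms.

- A *component* is a strongly connected component, and a move is *internal* if it stays in its component.
- A transition *forks* if it has at least two internal moves.
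- A *loop* is a nonempty closed walk, possibly with repetitions. Believer wins it if its largest priority is even, and Doubter wins it otherwise.
- A component with internal moves *favours* Believer if its largest internal priority is even, and Doubter otherwise.

**Definition 6.** A component that favours a player P is a *tangle* if both of the following hold.

- **(T1)** It has a forking transition owned by the opponent of P.
- **(T2)** It has a loop, lost by P, that uses a move of a forking transition owned by P and also uses two different moves of some transition.

**Theorem 1.** *If a reduced game automaton has a tangle, then some finite program has no finite-valued extensional model that computes the automaton.*

The proof reduces every tangle to one of two automata with a single state. Both have the constants `true` and `false`. Writing moves as (position, priority), their other transitions are:

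| Automaton | Owned by Believer | Owned by Doubter |
|---|---|---|
| G₁ | `alt`: (1,1) ∨ (2,2) | `and`: (1,1) ∧ (2,1) |
| G₂ | `or`: (1,1) ∨ (2,1) | `both`: (1,2) ∧ (2,2) |

For G₁ the witness is the following program P₁. The variables X, Y have type o, the variables Q, E have type o → o, and M, N have type (o → o) → o → o → o.

```
s Q           ← and (Q (s Q)) true
i X           ← X
d M E X       ← M E X X
x E X Y       ← X
y E X Y       ← E Y
ff E X Y      ← false
app M E X Y   ← E (M E X Y)
con M N E X Y ← and (M E X Y) (N E X Y)
dis M N E X Y ← alt (M E X Y) (N E X Y)
rec M N E X Y ← alt false (s (d M (N E X)))
```

The parameter E records which truth values have been merged so far. The predicate `rec` merges some more and starts a new recursion.

## 6 Extensionality of Layered Semantics

We now allow arbitrary automata. Suppose that the states are partitioned into a sequence of *layers*, and that no move leads to a later layer. A move is *internal* if it stays in its layer, and *external* otherwise.

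**Definition 7.** A layer is a *path layer* if each of its transitions is a disjunction of conjunctions, each containing at most one internal move.

It is a *spine layer* if there is an odd number n, at least as large as all its internal priorities, such that each transition contains at most one internal move of priority less than n. That move is the *spine move* of the transition.

An automaton is *layered* if each layer, or its dual, is a path layer or a spine layer.

In a spine layer both players may branch freely. However, Believer can win an infinite internal play only if it eventually consists of spine moves.

**Theorem 2.** *For every layered automaton there are a finite set V, domains D_π over V, and truth tables with the following property: every program has an extensional model, with these domains and tables, that computes the automaton.*

Weak alternating automata, which capture weak MSO (Muller et al. 1986), are layered: they need no spine moves. The hesitant automata used for CTL\* (Kupferman et al. 2000) are also layered, using path layers and their duals.

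**Example 2.** The property "some branch carries infinitely many `nn`" needs one state in one path layer. With a binary connective it is Σ¹₁-complete, so it is not definable in weak MSO. The construction uses the ordinary monotone functions over 0 < ½ < 1. If F is the immediate consequence operator of the program, the model is

  νX. μY. F(Y) ∨ ↓X,

where ↓1 = ½ and ↓½ = ↓0 = 0, applied pointwise. This is a fixed point of F, though in general neither the least nor the greatest.

Theorem 2 can be applied to the infinite program that defines the combinators S, K and Y at all types. It then gives one extensional model of the λY-calculus, finite at each type. In that model, the value of a closed term of type o determines the verdict on its Böhm tree, provided the tree has no undefined node.

## 7 The Limits of Finite-Valued Approaches

**Theorem 3.** *For a reduced game automaton G, the following are equivalent.*

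1. *There is one finite set of truth values, with fixed truth tables, over which every program has an extensional model computing G.*
2. *Every finite program has some finite-valued extensional model computing G.*
3. *G has no tangle.*
4. *Some layered automaton contains the states of G, with the same winner from each of them on every tree.*

*These conditions can be decided in time polynomial in the size of G.*

The criterion becomes very simple when conjunction and disjunction play their usual neutral role.

**Corollary 1.** *Let G be a reduced game automaton. Suppose that in each state q, each player owns a binary connective whose two moves keep the state. Suppose that these four moves have the same priority n_q ≤ 1, and that all other moves have priority at least 2. Then the conditions of Theorem 3 hold iff no component contains loops won by both players.*

*Proof.* A tangle contains loops won by both players. Conversely, take a loop lost by the favoured player, and insert the four moves at one of its states. Its largest priority is unchanged, and (T1) and (T2) hold. ∎

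For the well-founded game, the theorem locates the source of the problem. Negation with conjunction alone gives no tangle, so finitely many truth values suffice. Negation with disjunction alone gives a tangle. The negative result can also be stated in Bezem's setting.

**Corollary 2.** *Regard P₁ as an ℋ program, by adding the clauses*

```
and X Y ← X, Y      alt X Y ← X      alt X Y ← ∼(w Y)
w Y ← ∼Y            true ←           false ← false
```

*Let v map its ground atoms to a finite set. Suppose that v is extensional in Bezem's sense, and gives equal values to the two sides of each ground instance of the ten definitions of P₁. Then v identifies an atom that is false in the well-founded model with one that is not.*

*Proof.* Bezem relates two atoms when v gives them the same value, and two predicates when they map related arguments to related results. Extensionality means that these relations are reflexive. The ground terms modulo these relations then form a finite-valued extensional model of P₁.

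By the game characterization in Example 1, Believer wins a productive atom of P₁ in G₁ iff it is not false. Lemma 3 below shows that the model does not compute G₁. ∎

Some questions remain. For arbitrary alternating automata, Theorem 2 gives a sufficient condition, and we do not claim that it is necessary. Our models satisfy the program equations, but we do not claim that they are minimal or that they satisfy the identities of iteration theories. Finally, the positive construction is proved only for programs without individuals.

## Appendix A: Proof of Theorem 1

A *polynomial* for a binary operation is an expression built with that operation from a variable z and constants. The first lemma is a minimal-set argument in the style of Hobby and McKenzie (1988).

**Lemma 1.** *For every binary operation on a finite nonempty set U, some polynomial in which z occurs defines a constant function on U.*

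*Proof.* Polynomials in which z occurs are closed under composition. Choose one with an image of least size, and let ε be an idempotent power of it. Put W = ε(U) and m(a,b) = ε(a·b).

For a ∈ W, the polynomial m(a,ε(z)) has its image in W. By minimality, m(a,−) permutes W. Fix b ∈ W, and apply m(ε(z),−) to b exactly |W|! times. The resulting polynomial contains z and has the constant value b. ∎

We single out two kinds of ground terms of P₁, *formulas* and *filters*, by simultaneous induction. Each formula M has a *weight* |M| ∈ {0,½,1}. If M, N are formulas and R is a filter, the formulas are:

| Formula | Weight |
|---|---|
| `x` | ½ |
| `ff` | 0 |
| `app` M | weight of M |
| `con` M N | minimum of the two weights |
| `dis` M N | maximum of the weight of M and the rounded-up weight of N |
| `rec` M R | rounded-down weight of M |

A filter is built with `con` from `y` and formulas of positive weight, with `y` used at least once.

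**Lemma 2.** *For every formula M, the atom* `s (d M i)` *is productive, and Believer wins it in G₁ iff |M| = 1.*

*Proof.* Introduce an extra leaf ★, and give each tree a weight as follows.

- The weight is 1 if Believer wins when reaching ★ counts as a win exactly for plays that have used a move of priority 2.
- Otherwise it is ½ if she wins when reaching ★ always counts as a win.
- Otherwise it is 0.

The connectives `and` and `alt` act on these weights as `con` and `dis` do in the table.

Suppose that t = `and`(T[t/★], `true`). We claim:

  (A) Believer wins t iff T has weight 1.

If T has weight 1, she repeats her strategy in each copy of T. Conversely, fix a winning strategy on t. If Doubter could go from every reachable copy of T to another without priority 2, he could produce an infinite play that Believer loses. So there is a reachable copy from which he cannot. The strategy in that copy shows that T has weight 1.

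Call a ground term e : o → o *neutral* if the tree of e ★ is a finite `and`-combination of at least one ★ and of ★-free trees won by Believer. Applying a neutral term preserves weights.

We show by induction on M that, for neutral e, the atom M e ★ B is productive, and that its tree is independent of B and has weight |M|. Only the case `rec` M R is not immediate. There, every ★ lies below a move of priority 2. So the weight is 1 or 0 according to whether Believer wins `s (d M e′)`, where e′ = R e `true`.

By induction, the formulas in R contribute productive atoms won by Believer, so e′ is neutral. By induction again, M e′ ★ ★ has a tree of weight |M|. Hence `s (d M e′)` is productive, and by (A) it is won iff |M| = 1. This completes the induction.

Since `i` is neutral, the lemma follows from (A). ∎

**Lemma 3.** *No finite-valued extensional model of P₁ computes G₁.*

*Proof.* Suppose that one does. We write terms for their denotations. For e ∈ D_{o→o} and a formula M, define M_e : V → V by M_e(v) = M e v v. By the program equations, a formula ignores its last argument.

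Call e *faithful* if M_e = N_e implies ⌊|M|⌋ = ⌊|N|⌋, for all formulas M and N. The element `i` is faithful. Indeed, if M_i = N_i, then `d M i` = `d N i` by extensionality. So `s (d M i)` and `s (d N i)` have the same value, and Lemma 2 applies.

Choose a faithful e whose image has least size. We construct a faithful element with a smaller image.

*Step 1: a single argument detects positive weight.* Let B be the finite set of all functions M_e. It is closed under pointwise `and` and `alt`, and under b ↦ e∘b. Faithfulness, applied to M and to `dis ff` M, shows that M_e determines |M|. So elements of B have weights. Let B₀ and B₊ be the sets of elements of zero and of positive weight. Both are nonempty.

Lemma 1 gives two polynomials in which z occurs:

- an `and`-polynomial ρ₊, with constants in B₊, that is constant on B₊;
- an `alt`-polynomial ρ₀, with constants in B₀, that is constant on B₀.

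Each maps B₀ into B₀ and B₊ into B₊. Hence ρ₀∘ρ₊ is constant on each of the two sets. Put

  w(b) = e ∘ `alt`(`x`_e, ρ₀(ρ₊(b))).

On B₀ this has a constant value w₀, of weight ½. On B₊ it has a constant value w₁, of weight 1. Therefore w₀ ≠ w₁. Fix v ∈ V with w₀(v) ≠ w₁(v).

The operation w acts pointwise, so b(v) determines w(b)(v). Consequently:

  (B) If b, b′ ∈ B and b(v) = b′(v), then b ∈ B₊ iff b′ ∈ B₊.

*Step 2: shrinking the image.* The set U = {b(v) : b ∈ B₊} is closed under `and`. By Lemma 1, some `and`-polynomial ρ, containing z and with constants in U, is constant on U.

In ρ, replace z by `y`, replace `and` by `con`, and replace each constant M_e(v) by the formula M of positive weight. This gives a filter R. The element e′ = R e v is the function ρ∘e.

The values w₀(v) and w₁(v) are distinct, lie in the image of e, and belong to U. Since ρ identifies them, e′ has a smaller image than e.

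*Step 3: e′ is faithful.* Suppose M_{e′} = N_{e′}. By extensionality, `d` M e′ = `d` N e′. The equation for `rec` then gives

  (`rec` M R)_e(v) = (`rec` N R)_e(v).

These two formulas have weights ⌊|M|⌋ and ⌊|N|⌋, which are therefore equal by (B). So e′ is faithful, contradicting the choice of e. ∎

**Lemma 4.** *Some finite program P₂ has no finite-valued extensional model computing G₂.*

*Proof.* We encode G₁ using continuations. Let κ = (o → o) → o. Replace o by κ in all types of P₁, and write A′ for the resulting copy of a term A. The old connectives become predicates, defined as follows.

```
true′ H    ← H true
false′ H   ← H false
and′ A B H ← or (A (k1 B H)) false
k1 B H U   ← B (k2 H U)
k2 H U W   ← H (both U W)
alt′ A B H ← or (A H) (H (both (B id) true))
id U       ← U
```

Call this program P₂. For a productive atom A of P₁, define its *attempts* inductively.

- If A unfolds to `true` or `false`, that constant is its attempt.
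- If A unfolds to `and` B C, its attempts are the terms `both` U W, for attempts U of B and W of C.
- If A unfolds to `alt` B C, its attempts are those of B, together with `both` (C′ `id`) `true`.

Thus an attempt is a finite `both`-tree whose leaves are constants or terms C′ `id`. We call the corresponding atoms C its *exits*.

Treat H as an uninterpreted symbol. Above the calls to H, the tree of A′ H consists of `or`-nodes and `false`-leaves. The calls reached are exactly the H U with U an attempt of A. One inclusion follows by induction on the attempt, and the other by induction on the length of the reduction that reaches the call.

This unfolding does not stall. Each `and′` or `alt′` produces an `or`. Each `true′` or `false′` consumes part of a finite continuation, in which `k1` becomes `k2` and `k2` is removed. So A′ `id` is productive.

Let Z be the largest set of productive atoms of P₁ in which every member has an attempt with no `false`-leaf and with all exits in Z. In G₁, such an attempt describes a finite strategy that reaches `true` or uses priority 2 on every branch. By König's lemma, every winning strategy begins with one. So Believer wins A iff A ∈ Z.

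In G₂, an infinite sequence of `or`-moves loses, and reaching an exit uses priority 2. So she also wins A′ `id` iff A ∈ Z.

In a finite-valued extensional model of P₂, the set D_κ is finite. Taking it as the set of truth values gives a finite-valued extensional model of P₁. If the former computed G₂, the latter would compute G₁, contrary to Lemma 3. ∎

**Proof of Theorem 1.** A model computes an automaton iff it computes the dual. So assume that the tangle favours Believer. Let n be its largest internal priority, which is even. Let σ be the loop in (T2), let m < n be its odd largest priority, and let q be a state on σ.

Every nonempty MSO-definable set of trees contains a regular tree (Rabin 1972). Since the automaton is reduced, each state has a regular tree won by Believer and one won by Doubter. Regular trees are definable by finite programs.

Given two internal moves of one transition of the tangle, build a context with two holes as follows. Follow a walk from q to that transition, and continue from each of the two moves by a walk back to q. Fill every other argument with a regular tree, chosen so that deviating into it loses for the owner of the transition. This is possible because different moves of a transition use different arguments.

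In this context, the owner of the chosen transition selects a hole, which is reached in state q. If one of the two moves lies on σ, we take the initial walk inside σ. We can then arrange that:

- a hole reached through a move on σ has largest priority exactly m on the way, by staying in σ and traversing all of it;
- any chosen hole has largest priority n on the way, by passing through a move of priority n after the fork.

Consider the transition that has two moves on σ. If Doubter owns it, we obtain a context acting as `and`. The forking transition of Believer in (T2) then gives one acting as `alt`. If Believer owns it, we obtain `or`, and (T1) gives `both`. The priorities m and n play the roles of 1 and 2, and the two regular trees for q serve as `true` and `false`.

Define the connectives of P₁, or of P₂, as predicates by these contexts. The resulting program is finite. Productive atoms remain productive and have the same winner, now from q. A finite-valued extensional model of it computing the automaton would contradict Lemma 3 or Lemma 4. ∎

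## Appendix B: Proof of Theorem 2

The domains are layered as in Ésik and Rondogiannis (2015) and Salvati and Walukiewicz (2017). What changes is the fixed point chosen within a layer. The analysis of infinite computations by chains of recursive calls comes from Kobayashi and Ong (2009) and Kobayashi et al. (2018).

### B.1 Threads

A *run* is a sequence A₀, A₁, … of ground atoms. Each step either unfolds the atom, or passes to an argument of its head connective.

Give the occurrences of predicate constants in A₀ the *date* −1. Those written in the body used at step j get date j. Copies keep their dates.

A *thread* is an infinite sequence j₀ < j₁ < ⋯ of unfolding steps in which the head of A_{j_{k+1}} has date j_k. Extending it backwards, we may assume that the head of A_{j₀} has date −1. It *starts at the head* if j₀ = 0, and *starts in the arguments* otherwise.

**Lemma 5.** *Every infinite run has a thread.*

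*Proof.* Call j a *child* of i if the head of A_j has date i. If there is no thread, we may use well-founded induction from children to parents.

Call a dated ground atom *good* if it does not occur as a member of the run. Call a dated ground term of higher type good if it maps good terms to good terms. Connectives are good, since a member of the run headed by a connective is followed by one of its arguments.

We show that all constants of date i are good, assuming this for the children of i. Suppose that such a constant, applied to good arguments, is A_j. Then j is a child of i. So A_{j+1} is built by application from good terms and is itself good, which is impossible.

Thus all constants are good, and so is A₀. This is a contradiction. ∎

### B.2 The domains

We first make three preparations.

1. Replace dual layers by the corresponding path or spine layers. This complements some verdicts, so an external move may now refer to the complement of an earlier verdict.
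2. Just before each spine layer, insert two layers whose states are copies of its states. In both, a transition consists of the copy of the spine move, or is false if there is none. The first is an ordinary path layer. It tests whether the spine moves form an infinite play won by Believer. The second is a *tracking layer*, interpreted in B.4.
3. Reduce the internal priorities of each path layer to 1 and 2. Initially all moves get priority 1. At any move, Believer may commit to an even number k. After that, only moves of original priority at most k are allowed, and those of priority k get priority 2. The result is an equivalent path layer.

For layer l, with states Q_l, let V_l = {0,½,1}^{Q_l}. For a tracking layer use {0,1}^{Q_l}. Put V = ∏_l V_l.

Write u ⊑_l v if u and v agree before layer l and u ≤ v in layer l. Let D_{π→π′} consist of the functions preserving every ⊑_l, with these preorders extended pointwise. An element of D_π is then a tuple of independent components, the l-th being a ⊑_l-monotone map from argument tuples to V_l. The possible l-th components form a complete lattice under the pointwise order.

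The value of a connective c at a state q is obtained by evaluating δ(q,c) with minimum and maximum. An external move contributes 1 or 0, by testing whether the relevant earlier component of the argument equals 1, with complementation where preparation 1 requires it. The contribution of an internal move is specified below. It is always a monotone function of the value v of the chosen argument at the new state. Hence the tables preserve every ⊑_l, and so does the evaluation of every term.

We interpret the predicates one layer at a time. With the earlier components fixed, the bodies of the program define a monotone operator F on the complete lattice L of assignments of l-th components to predicate constants. We choose a fixed point M of F. Doing so for all layers gives an extensional model.

For path and spine layers, we prove by induction on the layer:

  (C) A productive ground atom has value 1 at q iff Believer wins it from q.

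To prove (C), we *label* occurrences of predicate constants by elements of L. The label determines the current component of that occurrence, and the earlier components are unchanged.

Consider a position A consisting of a labelled atom p E₁ ⋯ E_k and a state q. For J ∈ L, write J[A] for the value of J(p) at the denotations of the Eᵢ and at q. The value of the position is J[A], where J is the label of its head. *Unfolding with J* labels the new constants by J, and produces a position of value F(J)[A].

Both directions of (C) use a threshold θ ∈ {½,1}, initially 1.

- *Soundness.* We keep the value at least θ. At a connective, Believer offers all moves contributing at least θ. They satisfy the transition, and the external ones win by induction. It remains to check infinite internal plays.
- *Completeness.* We assume that Believer has a winning strategy although the value is below 1, and keep the value below θ. Each set she offers contains a move contributing less than θ, which Doubter selects. By induction this move is internal. We obtain an infinite internal play won by Believer, and must derive a contradiction.

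### B.3 Path layers

An internal move contributes v if its priority is 1, and ⌈v⌉ if its priority is 2. Put

  G(X) = μY. F(Y) ∨ ↓X,  M = νX. G(X).

Then M = F(M) ∨ ↓M. Since ↓v < v whenever v > 0, it follows pointwise that M = F(M).

*Soundness.* Use the labels

  Y_α = ↓M ∨ ⋁_{β<α} F(Y_β),

which equal M for all large ordinals α. Start with such an α. Suppose that the head has label Y_α.

- If F(Y_β)[A] ≥ θ for some β < α, unfold with Y_β.
- Otherwise ↓M[A] ≥ θ, so θ = ½ and M[A] = 1. Unfold with M and set θ = 1. Call this a *reset*.

A move of priority 1 keeps θ, and a move of priority 2 sets θ = ½. These rules preserve the invariant.

An infinite play has a thread. Along it the ordinals decrease except at resets, so there are infinitely many resets. Between any two resets there is a move of priority 2. Hence Believer wins.

*Completeness.* We may assume that Believer always offers a single conjunction. Her strategy then determines one run inside the layer, before any labels are chosen. If this run is infinite, fix a thread in it.

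Put X_α = ⋀_{β<α} G(X_β). Use the labels G(X_α), which equal M for large α. Suppose that the head has label G(X_α).

- Suppose that the step is on the thread and θ = ½. Then ↓X_α[A] = 0, so X_α[A] < 1. Hence G(X_β)[A] < 1 for some β < α. Unfold with G(X_β) and set θ = 1.
- Otherwise, unfold with the same label.

Both rules preserve the invariant, because F(G(X)) ≤ G(X). A move of priority 1 keeps θ. After a move of priority 2 the value is 0, and we set θ = ½.

The play must be infinite and won by Believer, so it has infinitely many moves of priority 2. The first rule therefore applies infinitely often. Along the thread, the ordinals never increase and decrease infinitely often, which is impossible.

### B.4 Tracking layers

The copied spine move contributes v. We take M = μF. We also record N = νF, for use in the next layer.

The *spine run* of a position unfolds heads and follows spine moves, stopping at a connective that has none.

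**Lemma 6.** *Let A be a position whose atom is productive and headed by a predicate constant, with all constants in its arguments labelled M. Then N[A] = 1 iff the spine run of A has a thread starting at the head. In that case, it has no thread starting in the arguments.*

*Proof.* Suppose N[A] = 0. Label the head and its descendants by the approximants N_α = ⋀_{β<α} F(N_β), starting with N itself. Label all other occurrences by M. We can keep the value 0 along the run, while decreasing the ordinal whenever the head or one of its descendants is unfolded. So no thread starts at the head.

Suppose N[A] = 1. Label the head and its descendants by N. Label all other occurrences by the approximants M_α = ⋁_{β<α} F(M_β), starting with M itself. We can keep the value 1 along the run, while decreasing the ordinal whenever one of these other occurrences is unfolded. So no thread starts in the arguments.

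The run cannot stop, because a connective without a spine move has value 0. By Lemma 5 it has a thread, which must start at the head. ∎

### B.5 Spine layers

A spine move contributes v. Every other internal move contributes ⌊v⌋.

Define O ∈ L as follows. Put O[A] = 1 if N[A] = 1 in the tracking layer and the auxiliary path layer gives A the value 1. Otherwise put O[A] = 0. This prescription applies to arbitrary argument tuples and depends only on earlier components, so it does define an element of L.

For a productive position, O[A] = 1 means that its spine run is infinite, is won by Believer, and has a thread starting at the head. Define

  H(X) = νY. O ∧ ½ ∧ F(X ∨ Y),

  T = μX. F(X) ∨ ⌈H(X)⌉,

  M = νZ. T ∧ F(Z).

We have M ≤ T and F(M) ≤ F(T) ≤ T. Hence M = T ∧ F(M) = F(M).

*Soundness.* Since M ≤ T, we may start with all labels equal to T. Put

  T_α = ⋁_{β<α} (F(T_β) ∨ ⌈H(T_β)⌉).

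Use the labels T_α and T_α ∨ H(T_α), both of *rank* α. At a head of rank α, apply the first available rule.

- **(a)** If F(T_β)[A] ≥ θ for some β < α, unfold with T_β.
- **(b)** If H(T_β)[A] = ½ for some β < α, unfold with T_β ∨ H(T_β) and set θ = ½.
- **(c)** Otherwise, the label must be T_α ∨ H(T_α), with θ = ½ and H(T_α)[A] = ½. Unfold with the same label.

The fixed-point equation for H shows that (b) and (c) preserve the invariant, and that O[A] = 1 in both cases. A spine move keeps θ. Any other internal move leads to value 1, and we set θ = 1.

Consider an infinite internal play and a thread in it. Ranks never increase along the thread, so eventually all its steps use (c). Let j < j′ be consecutive such steps. We claim that only spine moves occur between them.

If not, then θ = 1 after the last move between them that is not a spine move, whereas θ = ½ at j′. So (b) is used at some step i with j < i < j′, and the play follows the spine from i to j′. Since O[Aᵢ] = 1, Lemma 6 says that the spine run of Aᵢ has no thread starting in the arguments.

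But the head of A_{j′} was created at step j < i, so it is a copy of an occurrence in the arguments of Aᵢ. Since O[A_{j′}] = 1, it starts a thread in that same spine run. This contradiction proves the claim.

The play thus eventually follows the spine run of a position with O = 1, and Believer wins it.

*Completeness.* Define the approximants

  Z_α = T ∧ ⋀_{β<α} F(Z_β),

  H_α = O ∧ ½ ∧ ⋀_{β<α} F(T ∨ H_β).

For large α they equal M and H(T), respectively. Use the labels Z_α and T ∨ H_α, starting with M. Since H(T) ≤ T, the element T is a label of the second kind. Apply the first available rule.

- **(a)** If the label is Z_α and F(Z_β)[A] < θ for some β < α, unfold with Z_β.
- **(b)** If the label is T ∨ H_α, with θ = ½ and O[A] = 1, then H_α[A] = 0. So F(T ∨ H_β)[A] = 0 for some β < α. Unfold with T ∨ H_β.
- **(c)** In every other case T[A] < θ. Hence F(T)[A] < θ and H(T)[A] = 0. Unfold with T. If O[A] = 1, the equation for H gives F(T)[A] = 0, and we set θ = ½.

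A spine move keeps θ. Any other internal move leads to a value below 1, and we set θ = 1.

The resulting infinite play is won by Believer, so it eventually follows a winning spine. Take a thread. By Lemma 6, O[A] = 1 at all its sufficiently late steps.

Rule (a) cannot apply forever along the thread, so the labels on it are eventually of the second kind. After one further late step of the thread, θ equals ½ and stays there. All later steps of the thread use (b), which gives an infinite descending sequence of ordinals.

This proves (C), and with it Theorem 2. ∎

## Appendix C: Proof of Theorem 3

The implication (1) ⇒ (2) is trivial, (2) ⇒ (3) is Theorem 1, and (4) ⇒ (1) is Theorem 2.

For (3) ⇒ (4), process the components so that external moves lead to components already treated. A component without internal moves is already a spine layer. By duality, assume that the current component favours Believer, and let n be its largest internal priority.

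If (T1) fails, every conjunction has at most one internal move. The component is then a path layer.

Suppose instead that (T2) fails. Two loops lost by Believer that share a state can be concatenated into another lost loop. Hence the moves lying on lost loops split into *zones*, with disjoint sets of states, where each zone is the set of moves of one lost loop.

Call a zone *linear* if it contains at most one move of each transition. Since (T2) fails, a zone that is not linear contains no move of a forking transition of Believer.

We replace the component by two layers.

- The first consists of copies q° of the states. If δ(q,c) is a forking transition of Believer, then δ(q°,c) is true. Otherwise it is δ(q,c), with internal moves redirected to the copies. This is the dual of a path layer.
- The second consists of the original states, with transitions δ(q°,c) ∧ δ*(q,c). Here δ* is δ with the priority of every internal move outside the linear zones raised to n. This is the dual of a spine layer.

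Suppose that Believer wins a position in G. She also wins its copy, since that game only ends some plays early in her favour. Raising priorities to the even maximum n cannot hurt her. So she wins in the new automaton.

Conversely, suppose that she wins in the new automaton. In G she follows the δ*-part of her strategy, except that she takes a winning external move whenever one of her own transitions offers it. Plays that end or leave the component are won.

Suppose that an infinite internal play is lost. The moves it uses infinitely often form a lost loop, so it eventually stays in one zone. If that zone is linear, the priorities there are unchanged. The play is then also lost in the new automaton, which is a contradiction.

If the zone is not linear, then from some position on the play meets no forking transition of Believer. Nor is she ever offered a winning external move. Doubter wins from the copy of that position by following the play, since all her alternatives lose. This contradicts the conjunct δ(q°,c), and proves (4).

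Finally, (T1) can be checked directly. For (T2), take each priority m that occurs in the component and is losing for the favoured player. Compute the strongly connected components of the moves of priority at most m. Those with an internal move of priority m give exactly the maximal move sets of loops with largest priority m. It suffices to test the two requirements of (T2) on these sets, which takes polynomial time. ∎
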